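# The Regularization Threshold for Stability of Sparse Kernel Transfer Operators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel estimates of the Koopman operator can have eigenvalues outside the unit disc, although the operator never amplifies a bounded observable. We study how large the regularization $\varepsilon$ must be to prevent this, up to a small fixed margin. We consider a deterministic map with a compact trapping region in $\mathbb R^d$, $m$ independent samples, a Matérn kernel of Sobolev order $s>d/2+1$, and coherency-based sparsification with counting weights at the scale that the estimator resolves. For analytic diffeomorphisms and half-integer Matérn kernels, we find two thresholds. If the chain recurrent set is hyperbolic and contains an unstable periodic orbit, the probability of instability vanishes if and only if $\varepsilon m^{2s/d}\to\infty$. If there is an arc of unstable or sheared periodic points, the threshold has order $(\log m/m)^{2s/d}$, and at smaller orders this probability tends to one. The larger order suffices for every $C^1$ map.**

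## I. Introduction

The Koopman operator describes a nonlinear system by its linear action on observables. An estimate of this operator is used through its powers, which give forecasts, and its eigenvalues, which give modes. On a forward invariant set, the true operator is a contraction in the supremum norm. An estimated eigenvalue outside the unit disc therefore makes the forecast of some bounded observable diverge, and it outranks the modes that one wants to find.

Kernel methods give non-parametric estimates of this operator [2], [3]. Hou, Bose and Vaidya [1] sparsify them by coherency and bound the distance to a regularized operator. See [4] for an online version and [5] for sketching. Uniform one-step error bounds hold even without regularization [6]. For a deterministic system, such bounds do not confine the eigenvalues. The spectral rates in [7] concern compact normal operators. Another line of work tests eigenvalues by their residuals [8], [9], and [10] obtains spectral convergence around a stable equilibrium with a different, positivity-preserving estimator.

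In this paper, we determine how much regularization the ridge estimator needs in order to be stable. The answer depends on how many nearly periodic points the system has. For hyperbolic systems, a large constant number of samples per resolution cell is enough, even though many cells are then empty. An arc of periodic points can force this number up to order $\log m$. For analytic diffeomorphisms and half-integer Matérn kernels, we prove matching lower bounds. They show in particular that unregularized kernel extended dynamic mode decomposition (EDMD) is unstable with probability bounded away from zero for the Duffing oscillator, and even for a rapidly sampled damped linear oscillator, however many samples are used. We know of no published result that locates either threshold.

## II. RKHS Preliminaries

Fix $s>d/2+1$. Let $\kappa(x,y)=\kappa_0(x-y)$ be the Matérn kernel with Fourier transform $(1+|\xi|^2)^{-s}$. Its reproducing kernel Hilbert space (RKHS) is $H^s(\mathbb R^d)$, with $\|v\|_s^2=\langle Lv,v\rangle$ and $L=(1-\Delta)^s$. We have $\kappa_0>0$, and $\kappa_0(0)-\kappa_0(x)\asymp|x|^2$ on bounded sets. See [11] for background.

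Let $|v|_{s,U}$ be the top-order Sobolev–Slobodeckij seminorm on $U$. For a cube $Q$ of side $\varrho$, the Sobolev and Poincaré inequalities give

$$\varrho^{d/2}\sup_{3Q}\big(|v|+\varrho|\nabla v|\big)\le C\big(\|v\|_{L^2(Q)}+\varrho^s|v|_{s,3Q}\big).\tag{1}$$

We use two facts about pseudodifferential operators [12, Ch. VI]. A $j$-fold commutator of $L$ with smooth functions having bounded derivatives has order $2s-j$. The kernel of $L$ is $O(|x-y|^{-d-2s})$ off the diagonal.

The kernel is *half-integer* if $s-d/2=k+\frac12$ for an integer $k\ge1$, as for Matérn-3/2 and Matérn-5/2. Then

$$\kappa_0(x)=E_0(|x|^2)+|x|^{2k+1}E_1(|x|^2),\tag{2}$$

with $E_0,E_1$ entire and $E_1(0)\ne0$, and $H^s$ embeds in $C^{k,1/2}$. Let $\mathcal P_k$ denote the polynomials of degree at most $k$. On finitely supported measures that annihilate $\mathcal P_k$,

$$\langle\mu,\mu'\rangle_0:=(-1)^{k+1}\iint|v-v'|^{2k+1}\,d\mu(v)\,d\mu'(v')$$

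is an inner product [11, Ch. 8].

We write $r(\cdot)$ for the spectral radius and $\langle z\rangle=1+|z|$. Positive constants $c,C$ may change from line to line. They never depend on $m$, $\varepsilon$, the coherency level or the sample.

## III. Defining the Sparse Estimator

Let $\mathbb X\subset\mathbb R^d$ be compact. Let $F$ be $C^1$ near $\mathbb X$, with $F(\mathbb X)\subset\operatorname{int}\mathbb X$. Draw $x_1,\dots,x_m$ independently from a law $\rho$ on $\mathbb X$ whose density $p$ is bounded, and continuous and positive in the interior. Set $y_i=F(x_i)$.

Following [1], scan the samples in order, and retain $i$ if

$$\kappa(x_i,x_j)\,\kappa(y_i,y_j)/\kappa_0(0)^2\le\gamma\tag{3}$$

for every retained $j$. Otherwise, assign $i$ to the first retained $j$ that violates (3). For $\gamma<1$, a violation occurs if $|x_i-x_j|\le c\sqrt{1-\gamma}$, and only if $|x_i-x_j|\le\ell:=C\sqrt{1-\gamma}$. The dictionary thus has $O((1-\gamma)^{-d/2})$ points. For $\gamma=1$, every sample is retained and $\ell=0$.

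Let $w_i$ be the fraction of samples that the retained point $i$ represents, itself included. We use these counting weights in place of the projection weights of [1], so the covariance estimate is always positive semi-definite. With $\phi(x)=\kappa(x,\cdot)$, define

$$\widehat{\mathcal K}_\varepsilon:=\Big(\sum_iw_i\,\phi(x_i)\otimes\phi(x_i)+\varepsilon I\Big)^{-1}\sum_iw_i\,\phi(x_i)\otimes\phi(y_i).$$

Its nonzero eigenvalues are those of

$$\big(G_{XX}+\varepsilon\operatorname{diag}(1/w_i)\big)^{-1}G_{YX},\tag{4}$$

where $[G_{XX}]_{ij}=\kappa(x_i,x_j)$ and $[G_{YX}]_{ij}=\kappa(y_i,x_j)$. For $\varepsilon=0$, we take (4) as the definition. This is kernel EDMD.

The resolution of the estimator and the number of samples per resolution cell are

$$h:=\varepsilon^{1/(2s)},\qquad \nu:=mh^d.$$

We also write $\bar h:=\max\{h,m^{-1/d}\}$.

## IV. The Stability Threshold

Two quantities describe the dynamics. The *recurrence index* $\Theta(h)$ is the least $\Theta\ge1$ such that

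$$\operatorname{vol}\{x\in\mathbb X:|F^t(x)-x|\le\varrho\}\le e^{\Theta t}\varrho^d\quad\text{for all }t\ge1,\ \varrho\ge h.\tag{5}$$

Clearly $\Theta(h)\le C\log(1/h)$ for small $h$. Section VII shows that $\Theta$ is bounded for diffeomorphisms with a hyperbolic chain recurrent set.

**Theorem 1.** *For every $\eta>0$, there are $c,C>0$ such that, if $0<\varepsilon\le c$, $1-\gamma\le ch^2$ and $\nu\ge C\,\Theta(h)$, then*

$$\mathbb P\{r(\widehat{\mathcal K}_\varepsilon)>1+\eta\}\le e^{-c\nu}.$$

The converse requires the following assumption.

**Assumption A.** The kernel is half-integer, and $F$ is a real-analytic diffeomorphism from a neighborhood of $\mathbb X$ onto its image.

Consider a periodic orbit $(a_j)_{j\in\mathbb Z/q}$ of minimal period $q$, with $A_j=DF(a_j)$. A *template* $V$ consists of finite sets $V_j\subset\mathbb R^d$, on each of which no nonzero element of $\mathcal P_k$ vanishes identically. Let $\mathcal M_j$ be the space of measures on $V_j$ that annihilate $\mathcal P_k$. Let $T_j:\mathcal M_j\to\mathcal M_{j+1}$ be push-forward by $A_j$, followed by orthogonal projection in $\langle\cdot,\cdot\rangle_0$. Put

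$$g(V):=\max\{r(A_{q-1}\cdots A_0),\ r(T_{q-1}\cdots T_0)\}^{1/q}.$$

The *gain* of the orbit is $g:=\sup_Vg(V)$. Every orbit with a multiplier outside the unit disc has $g>1$. Section VII gives stable and neutral orbits with $g>1$.

**Theorem 2.** *Suppose that Assumption A holds and that a periodic orbit has gain $g>1+\eta$, with $\eta>0$. Fix $c_1\in(0,1)$, and assume one of the following:*

- *(sparse data) $c_1\bar h^2\le1-\gamma\le\bar h^2/c_1$, with any $\varepsilon\ge0$;*
- *(full data) $\gamma=1$, with $\varepsilon=0$ or $\nu\ge c_1$.*

*(a) There are $c,C>0$ such that, if $\bar h\le c$, then*

$$\mathbb P\{r(\widehat{\mathcal K}_\varepsilon)>1+\eta\}\ge e^{-C(1+\nu)}.$$

*(b) Suppose also that $a_0$ lies on an arc of fixed points of $F^q$. For every $\delta\in(0,1)$, there is $c>0$ such that this probability is at least $1-\delta$ whenever $1+\nu\le c\log m$.*

Together, the theorems locate the threshold.

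**Corollary 1.** *Suppose that Assumption A holds and that a periodic orbit has gain $g>1+\eta>1$. Let $\varepsilon=\varepsilon_m\ge0$ tend to zero, and let $1-\gamma=c_*\bar h^2$ for a sufficiently small constant $c_*>0$. Write $P_m:=\mathbb P\{r(\widehat{\mathcal K}_\varepsilon)>1+\eta\}$.*

*(a) If the chain recurrent set is hyperbolic, then $e^{-C(1+\nu)}\le P_m\le Ce^{-c\nu}$ for large $m$. In particular,*

$$P_m\to0\iff\varepsilon\,m^{2s/d}\to\infty.$$

*(b) If the orbit meets an arc of fixed points of $F^q$, then $P_m\to1$ when $\varepsilon=o\big((\log m/m)^{2s/d}\big)$, and $P_m\to0$ when $\varepsilon\ge C(\log m/m)^{2s/d}$.*

*The same conclusions hold for $\gamma=1$, provided that $\varepsilon_m\equiv0$ or $\inf_m\varepsilon_mm^{2s/d}>0$.*

### A. Proof Sketch

Where the sample is regular, ridge regression acts as convolution with Silverman's equivalent kernel [13]. This kernel changes sign, but repeated convolution has only polynomial growth, by a Fourier argument familiar from difference schemes [14]. Irregular parts of the sample do amplify. A counting argument shows that no closed pseudo-orbit visits them often, so a weight function can absorb their effect. The weight is a sub-action in the sense of ergodic optimization [15]. Our measure of irregularity adapts the minimal scale of stochastic homogenization [16].

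For the converse, we place a small cluster of samples in a gap around the orbit. When the cluster collapses, a flat limit as in [17] gives an exact unstable eigenvalue. Ordinary perturbation theory does not carry this eigenvalue to clusters of positive size uniformly in $m$, because the remaining matrix is large and non-normal. We use instead the subharmonicity of the spectral radius [18] and a theorem on normal families [19].

## V. Proof of Theorem 1

Choose compact sets $\mathbb V_1,\dots,\mathbb V_4$ such that each of $F(\mathbb X),\mathbb V_1,\dots,\mathbb V_4,\mathbb X$ lies in the interior of the next. Let $\tilde\rho$ be the empirical measure of all the $x_i$, and let $\hat\rho=\sum_iw_i\delta_{x_i}$. Define

$$\mathcal E(u,v):=\int uv\,d\hat\rho+h^{2s}\langle Lu,v\rangle,\qquad\|v\|_{\mathcal E}^2:=\mathcal E(v,\bar v).$$

The estimator is characterized by

$$\mathcal E(\widehat{\mathcal K}_\varepsilon f,v)=\int(f\circ F)\,v\,d\hat\rho\quad\text{for all }v\in H^s.\tag{6}$$

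Let $\vartheta$ be the reciprocal of a large integer, and assume $h\le\vartheta$ and $\ell\le\vartheta h$. In this section, constants depend on $\vartheta$ only if they carry it as a subscript.

A cube of *level* $j\ge0$ is a cube of the dyadic grid of side $2^jh$. It is *irregular* if one of its $\vartheta^{-d}$ congruent subcubes $S$ satisfies

$$|\tilde\rho(S)-\rho(S)|>\vartheta\operatorname{vol}S.$$

It is *defective* if it contains an irregular cube with level in $[j/(2s),j]$. Let $b(x)$ be one plus the largest $j$ for which a defective cube of level $j$ lies within $2^jh/\vartheta$ of $x$. Set $b(x)=0$ if there is none. Only finitely many cubes are defective.

### A. A Pointwise Bound

**Lemma 1.** *For every sample, every $x\in\mathbb V_1$ and $u=\widehat{\mathcal K}_\varepsilon f$,*

$$|u(x)|+h|\nabla u(x)|\le C2^{Cb(x)}\sup_{y\in\mathbb V_1}|f(y)|\Big\langle\frac{y-F(x)}h\Big\rangle^{-1/4}.$$

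*Proof.* Let $Q\subset\mathbb V_4$ be a regular cube of side $\varrho$. Each of its subcubes has empirical mass comparable to its volume, and sparsification moves this mass by at most $\vartheta\varrho$. Hence

$$\|v\|_{L^2(Q)}\le C\|v\|_{L^2(\hat\rho,3Q)}+C\vartheta\varrho^{1+d/2}\sup_{3Q}|\nabla v|.$$

For small $\vartheta$, (1) turns this into

$$\|v\|_{L^2(Q)}\le C\|v\|_{L^2(\hat\rho,3Q)}+C\varrho^s|v|_{s,3Q}.\tag{7}$$

Write $b=b(x)$. For $R\ge1$, we claim that

$$\|v\|_{L^2(\mathbb B(x,Rh)\cap\mathbb V_3)}\le C2^bR^{1/2}\|v\|_{\mathcal E},\qquad\hat\rho(\mathbb B(x,Rh))\le C2^{bd}(Rh)^d.\tag{8}$$

Take $j=\max\{b,\lceil\log_2R\rceil\}$. All cubes of levels $j$ and $\lceil j/(2s)\rceil$ that meet $\mathbb B(x,2Rh)$ are regular. The former give the second bound. If $2^{j/(2s)}h\le c$, summing the squares of (7) over those of the latter that meet $\mathbb V_3$ gives the first. Otherwise, it follows from $\|v\|_0\le h^{-s}\|v\|_{\mathcal E}$.

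Let $\Lambda v$ denote $v(x)$ or $h\partial_iv(x)$, and let $G\in H^s$ satisfy $\mathcal E(G,\cdot)=\Lambda$. By (6),

$$\Lambda u=\int(f\circ F)\,G\,d\hat\rho.\tag{9}$$

Choose smooth cutoffs $\chi,\chi_1$ with values in $[0,1]$, equal to one near $\mathbb V_1,\mathbb V_2$ and supported in $\mathbb V_2,\mathbb V_3$, respectively. Put $\psi_0=1-\chi$ and $\psi_i(y)=(y-x)_i\,\chi(y)$ for $1\le i\le d$. Then $|\psi(y)|\asymp|y-x|$ on $\mathbb X$. Define

$$e_n:=\max_{|\beta|\le n}h^{d/2-|\beta|}\|\psi^\beta G\|_{\mathcal E}.$$

By (1) and (8), $e_0\le C2^b$.

Let $1\le n=|\beta|<s$ and $v=\psi^\beta G$. Since $\Lambda(\psi^{2\beta}G)=0$,

$$\|v\|_{\mathcal E}^2=h^{2s}\langle[L,\psi^\beta]G,v\rangle.$$

This is a linear combination of terms $h^{2s}\langle L'v',v\rangle$. Here $v'=\psi^{\beta'}G$ with $n':=|\beta'|<n$, and $L'$ is an $(n-n')$-fold commutator of $L$ with the $\psi_i$. We split $v'=\chi_1v'+(1-\chi_1)v'$.

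For the first part, the order of $L'$ and interpolation give

$$h^{2s}|\langle L'\chi_1v',v\rangle|\le Ch^{n-n'}\big(\|\chi_1v'\|_0+\|v'\|_{\mathcal E}\big)\|v\|_{\mathcal E}.$$

Apply (8) to $v'$ and to each $\psi_iv'$. On the shell $|y-x|\asymp Rh$, the $L^2$ norm of $\chi_1v'$ is then at most

$$C2^bh^{n'-d/2}\min\{R^{1/2}e_{n-1},R^{-1/2}e_n\}.$$

Summing over dyadic $R$ and adding the ball $\mathbb B(x,h)$, we obtain $\|\chi_1v'\|_0\le C2^bh^{n'-d/2}\sqrt{e_{n-1}e_n}$.

For the second part, note that $\psi$ is constant outside $\operatorname{supp}\chi$. The operator $L'(1-\chi_1)$ therefore has its output supported in $\operatorname{supp}\chi$, away from its input, and is bounded on $L^2$. Also, $|(1-\chi_1)v'|$ is bounded by both $|\psi_0^{n-1}G|$ and $|\psi_0^nG|$. Using (8) with $R=C/h$, we bound this part by

$$Ch^{2s}\cdot h^{-s+n-(d+1)/2}\sqrt{e_{n-1}e_n}\cdot2^bh^{-1/2}\|v\|_{\mathcal E}.$$

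Since $s>1$, the two parts give $e_n\le C2^b\sqrt{e_{n-1}e_n}$. Thus $e_n\le C4^be_{n-1}$.

Take $n=\lfloor d/2\rfloor+1<s$. As $2n-\frac12>d$, the Cauchy–Schwarz inequality and (8) give

$$\int|G(y)|\,\langle(y-x)/h\rangle^{1/4}\,d\hat\rho(y)\le C2^{Cb}.$$

The lemma follows from (9), because $F$ is Lipschitz. ∎

### B. A Weight That Absorbs the Defects

**Lemma 2.** *Suppose that $\nu\ge C_\vartheta\Theta(h)$. With probability at least $1-e^{-c_\vartheta\nu}$, there is a bounded $W:\mathbb V_1\to[1,\infty)$ such that*

$$W(y)\le e^{\vartheta-b(x)/\vartheta}\Big\langle\frac{y-F(x)}h\Big\rangle^{\vartheta}W(x)\quad\text{for all }x,y\in\mathbb V_1.\tag{10}$$

*Proof.* The joint moment generating function of the sample counts in disjoint sets is bounded by that of independent Poisson variables with the same means. Chernoff bounds therefore multiply. A union bound over subcubes shows that $n$ given cubes of level $j$ are all defective with probability at most

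$$\exp\big(-c_\vartheta\,\nu\,2^{j/(2s)}n\big).\tag{11}$$

Fix $j$ and put $\varrho=2^jh$. In every cube $Q$ of level $j$ that meets $\mathbb V_1$, choose a point $z_Q\in\mathbb V_1$. Call $Q$ *marked* if it lies within $\varrho/\vartheta$ of a defective cube of level $j$. Give the step $Q\to Q'$ the cost $1+\log\langle(z_{Q'}-F(z_Q))/\varrho\rangle$.

For an integer $J\ge1$, at most $e^{C\Theta(h)J}$ cycles have total cost in $[J,J+1)$. Indeed, such a cycle has length $t\le J$. If it starts at $Q$, then $|F^t(x)-x|\le\varrho e^{CJ}$ on $\mathbb B(z_Q,\varrho)\cap\mathbb X$. By (5), there are at most $e^{C\Theta(h)J}$ starting cubes. From each of them there are at most $e^{CJ}$ walks of this cost, since $\sum_{Q'}e^{-(d+1)\operatorname{cost}(Q,Q')}\le C$.

Let $\beta_j=c\vartheta^2/(j+1)^3$. Suppose that a simple cycle of this cost has more than $\beta_jJ$ marked cubes. Then at least $\max\{1,c_\vartheta\beta_jJ\}$ of the at most $C_\vartheta J$ cubes near it are defective. By (11), the probability that this happens for some cycle, some $J$ and some $j$ is at most

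$$\sum_{j\ge0}\sum_{J\ge1}\exp\Big(C_\vartheta\Theta(h)J-c_\vartheta\nu2^{j/(2s)}(1+\beta_jJ)\Big)\le e^{-c_\vartheta\nu}.$$

Assume that it does not happen. Give a walk $o_0,\dots,o_t$ in $\mathbb V_1$ the cost

$$\mathcal C:=\sum_{i<t}\big(1+\log\langle(o_{i+1}-F(o_i))/h\rangle\big).$$

Its sequence of cubes at level $j$ costs at most $C\mathcal C$, and it decomposes into simple cycles and one self-avoiding path. It thus makes at most $C\beta_j\mathcal C+N_j$ visits to marked cubes, where $N_j$ is the number of such cubes. Multiply by $j+1$ and sum over $j$. If the constant in $\beta_j$ is small enough, then

$$\sum_{i<t}b(o_i)\le\vartheta^2\mathcal C+\sum_j(j+1)N_j.$$

The last sum is finite. Define $W(x)$ as the supremum of $\exp\big(\vartheta^{-1}\sum_{i<t}b(o_i)-\vartheta\mathcal C\big)$ over all walks from $x$, including the walk of length zero. This function is bounded. Prepending the step $x\to y$ to the walks from $y$ gives (10). ∎

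### C. Excluding Unstable Eigenvalues

Let $\omega$ be the function with Fourier transform $\hat\omega(\xi)=(1+|\xi|^{2s})^{-1}$.

**Lemma 3.** *The function $\omega$ is integrable. For all $d\times d$ matrices $B_1,\dots,B_n$, the image of $\omega^{\otimes n}$ under $(z_i)\mapsto\sum_iB_iz_i$ has total variation at most $Cn^C$.*

*Proof.* We have $0<\hat\omega\le1$ and $|\partial^\beta\hat\omega|\le C\hat\omega$ for $|\beta|\le d+1$. Hence $|\omega(z)|\le C\langle z\rangle^{-d-1}$.

Restrict to the range of $\sum_iB_iB_i^\top$, and change coordinates so that this matrix is the identity. Then $\|B_i\|\le1$ and $\max_i|B_i^\top\xi|\ge|\xi|/\sqrt n$. The image has Fourier transform $\prod_i\hat\omega(B_i^\top\xi)$. Its derivatives up to order $d+1$ are at most $Cn^{d+1}(1+|\xi|^{2s}/n^s)^{-1}$. Its density is therefore at most $Cn^C\langle z\rangle^{-d-1}$ in absolute value. ∎

Theorem 1 follows from Lemma 2 and the next, deterministic, statement.

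**Lemma 4.** *Let $\eta>0$, and let $\vartheta$ be sufficiently small. If a function $W$ as in Lemma 2 exists, then $r(\widehat{\mathcal K}_\varepsilon)\le1+\eta$.*

*Proof.* Suppose otherwise. Then there are instances with $\vartheta\to0$, hence $h\to0$, that have eigenpairs $(\lambda,u)$ with $|\lambda|>1+\eta$. Normalize $\sup_{\mathbb V_1}|u|/W=1$. Lemma 1 and (10) give

$$\begin{aligned}|\lambda|\big(|u(x)|+h|\nabla u(x)|\big)&\le C2^{Cb(x)}\sup_{y\in\mathbb V_1}|u(y)|\Big\langle\frac{y-F(x)}h\Big\rangle^{-1/4}\\&\le C\big(2^Ce^{-1/\vartheta}\big)^{b(x)}W(x).\end{aligned}\tag{12}$$

Choose $o_0\in\mathbb V_1$ with $|u(o_0)|\ge W(o_0)/2$. By (12), $b(o_0)=0$ and $|\lambda|\le C$. For $t\ge1$, set $o_t=F^t(o_0)$ and $u_t(z)=u(o_t+hz)/W(o_0)$. Whenever $o_t+hz\in\mathbb V_1$, (10) and (12) give

$$|u_t(z)|\le e^{t\vartheta}\langle z\rangle^\vartheta,\qquad|\nabla u_t(z)|\le Ce^{t\vartheta}\langle z\rangle^\vartheta.\tag{13}$$

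Pass to a subsequence along which $\lambda\to\lambda_\infty$, every $o_t$ converges, and every $u_t$ converges locally uniformly to a function $U_t$ with $|U_t|\le1$. The first inequality of (12) at $o_0$, together with (13), shows that $U_1\not\equiv0$.

If $U_{t+1}\equiv0$, then $U_t\equiv0$. To see this, apply (12) at $x=o_t+hz$, using the first inequality when $b(x)=0$ and the second otherwise. Hence no $U_t$ vanishes identically. If $b(o_t)>0$ infinitely often, then (10) gives $U_{t+1}\equiv0$. For each $t$, we therefore have $b(o_t)=0$ eventually.

It follows that $h^{-d}\hat\rho$, rescaled about $o_t$, converges vaguely to $p_t\,dz$, where $p_t=\lim p(o_t)>0$. Test (6) with $v(y)=\varphi((y-o_t)/h)$ for $\varphi\in C_c^\infty$, and divide by $h^dW(o_0)$. The term containing $L$ becomes $\lambda\int u_t\,(h^2-\Delta)^s\varphi$, and $|(h^2-\Delta)^s\varphi|\le C\langle z\rangle^{-d-2s}$. Outside $\mathbb V_1$, we use

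$$\|u\|_\infty\le Ch^{-s}\max_i|u(y_i)|\le Ch^{-s-\vartheta}W(o_0).$$

That region thus contributes $O(h^{s-\vartheta})$. With $A_t=\lim DF(o_t)$, the limit is the weak equation

$$\lambda_\infty\big(p_t+(-\Delta)^s\big)U_t=p_t\,U_{t+1}\circ A_t.$$

By approximation, it holds for smooth test functions whose derivatives are all integrable. Testing with the convolution of $\varphi$ and a dilate of $\omega$ gives

$$\lambda_\infty U_t(z)=\int\omega(z')\,U_{t+1}\big(A_t(z+p_t^{-1/(2s)}z')\big)\,dz'.$$

Iterate $n$ times. Lemma 3 yields $|\lambda_\infty|^n|U_1(z)|\le Cn^C$ for every $n$. This contradicts $U_1\not\equiv0$. ∎

## VI. Proof of Theorem 2

We use two published results.

- *Vesentini [18].* If $\mathbf M(\tau)$ is a holomorphic matrix function, then $\log r(\mathbf M(\tau))$ is subharmonic.
- *Dufresnoy [19].* The holomorphic maps from a plane domain to $\mathbb{CP}^N$ that omit $2N+1$ fixed hyperplanes in general position form a normal family.

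**Lemma 5.** *Let $\mathbf G(\tau),\mathbf G'(\tau)$ be square matrices, holomorphic and of norm at most $C$ for $|\tau|<c$. Suppose that $\mathbf G(0)\succeq cI$, and that $r(\tau):=r(\mathbf G(\tau)^{-1}\mathbf G'(\tau))$ satisfies $r(0)\ge1$. There are $\tau_0,C'>0$, depending only on $c$ and $C$, with the following property. If $\log(\tau_0/\tau)$ is uniform on $[0,T]$ and $\eta'>0$, then*

$$\mathbb P\{r(\tau)<e^{-\eta'}r(0)\}\le C'/(\eta'T).$$

*Proof.* Cauchy's estimate bounds $\mathbf G^{-1}$ on a disc $|\tau|<2\tau_0$. Rescale it to the unit disc. For a suitable $C''$, the function $f=\log(C''/r)$ is nonnegative and superharmonic, with $f(0)\le\log C''$. By Markov's inequality, it suffices to prove

$$\int_0^{1/2}(f(\tau)-f(0))^+\,\frac{d\tau}\tau\le Cf(0).$$

By the Riesz decomposition, we need only check this for nonnegative harmonic functions and for Green functions $\log|(1-\bar w\tau)/(\tau-w)|$. Harnack's inequality handles the former, and the latter when $|w|>3/4$. For $0<|w|\le3/4$, the value at zero is at least $\log(4/3)$. The increment is at most $\tau+\log^+\big(1/\big|1-\tau/|w|\big|\big)$, whose integral against $d\tau/\tau$ is bounded. ∎

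### A. The Matrix Near a Gap in the Sample

The quantity $g(V)$ is continuous in the template points and in the $A_j$. We can therefore choose $\eta'>0$ and small disjoint closed balls around the points of each set of a template, such that every template drawn from these balls satisfies

$$g(V)\ge(1+\eta)e^{4\eta'},\qquad|A_jv-v'|\ge c\quad(v\in V_j,\ v'\in V_{j+1}).\tag{14}$$

We arrange that (14) also holds for all nearby orbits of period $q$. All estimates below are uniform over these templates and orbits. Let $N=\sum_j|V_j|$.

Put $R=B\bar h$, where the large constant $B$ will be chosen later. We take $\bar h$ small enough that $R$ is small. Set $n_0=\lfloor\nu\rfloor+1$. Since $m\varepsilon=\nu h^{2k+1}$,

$$\zeta:=\frac{m\varepsilon}{n_0R^{2k+1}}\le B^{-2k-1}.\tag{15}$$

We shall prescribe the samples in $\mathbb O:=\bigcup_j\mathbb B(a_j,3R)$.

Fix $\dim\mathcal P_k$ points in $\{1<|\xi|<2\}$ that are unisolvent for $\mathcal P_k$, with small disjoint closed balls around them. In the copy of each ball under $\xi\mapsto a_j+R\xi$, draw $n_0$ uniform *guard* samples. The *background* is the weighted dictionary formed by the guards and by arbitrary distinct samples outside $\mathbb O$. For large $B$, sparsification keeps the mass of each guard ball in that ball.

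Let $\pi_{j,i}$ be the normalized dictionary measures on the guard balls around $a_j$. By unisolvence, there are $P_{j,i}\in\mathcal P_k$ with bounded coefficients such that

$$\sigma_j(\xi):=R^{-k-1/2}\Big(\delta_{a_j+R\xi}-\sum_iP_{j,i}(\xi)\,\pi_{j,i}\Big)$$

annihilates $\mathcal P_k$.

Write $[\mu,\mu']=\iint\kappa\,d\mu\,d\mu'$ for the inner product of $H^{-s}$. Let $[\mu,\mu']_\varepsilon$ add the ridge term $\varepsilon\sum_i\mu(x_i)\mu'(x_i)/w_i$, summed over background points only. Let $(e_a)$ be an orthonormal basis for $[\cdot,\cdot]_\varepsilon$ of the measures on the background.

Suppose that further points are added without a ridge term. In any basis of the measures on the enlarged dictionary, let $\mathbf G$ and $\mathbf G'$ be the matrices of $[\cdot,\cdot]_\varepsilon$ and $[F_*\cdot,\cdot]$. Then $\mathbf G^{-1}\mathbf G'$ is similar to the corresponding matrix (4). Push-forward by $F$ is bounded in $H^{-s}$ on measures on $\mathbb X$, so the block $([F_*e_a,e_{a'}])$ has bounded norm.

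Call a function *tame* if it extends holomorphically to complex $|\xi|,|\xi'|\le c$ and is bounded there by $C$, uniformly in the background, $R$ and $B$. Put $F_j(\xi)=(F(a_j+R\xi)-a_{j+1})/R$ and $S(\xi)=|\xi|^{2k+1}E_1(R^2|\xi|^2)$.

**Lemma 6.** *The $\ell^2$-valued functions $([\sigma_j(\xi),e_a]_\varepsilon)_a$, $([F_*\sigma_j(\xi),e_a])_a$ and $([F_*e_a,\sigma_j(\xi)])_a$ are tame. So are*

$$\begin{aligned}&[\sigma_j(\xi),\sigma_{j'}(\xi')]_\varepsilon-\mathbf 1_{j'=j}\,S(\xi-\xi'),\\&[F_*\sigma_j(\xi),\sigma_{j'}(\xi')]-\mathbf 1_{j'=j+1}\,S(F_j(\xi)-\xi').\end{aligned}$$

*Proof.* The ridge terms involve only the guard part of $\sigma_j$. They are polynomial in $\xi,\xi'$, and are bounded by (15) and the Cauchy–Schwarz inequality.

Let $\mu$ be supported on the background or on its image, with $\|\mu\|_{-s}\le1$, and let $u=\kappa_0*\mu$. The support is at distance at least $cR$ from the orbit, since $F$ is bi-Lipschitz. For complex $z$ within a smaller multiple of $R$ of $a_j$, we claim that

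$$|\partial^\beta u(z)|\le CR^{-1/2},\qquad|\beta|\le k+1.\tag{16}$$

It suffices to extend $y\mapsto\partial^\beta\kappa_0(z-y)$ from $\operatorname{supp}\mu$ to a function with this $H^s$ norm. The part at distance of order one or more has bounded norm, by exponential decay. So does the first term of (2), after a fixed cutoff. Split the second term by a dyadic partition of unity into shells $|y-a_j|\asymp\varrho$, with $cR\le\varrho\le1$. By scaling, each piece has norm at most $C\varrho^{k+1/2-|\beta|}$. Summation proves (16).

Subtract from $u$ its Taylor polynomial of degree $k$ at $a_j$. The remainder is $O(R^{k+1/2})$ at $a_j+R\xi$ by (16), and at the guards by the embedding in $C^{k,1/2}$. Hence $\sigma_j(\xi)$ applied to $u$ is tame. The same argument applies to $u\circ F$. Duality gives the first three assertions.

For the last two, each functional annihilates $\mathcal P_k$, and so contributes a factor $O(R^{1/2})$ on functions analytic in a fixed neighborhood. This handles the first term of (2), and the whole kernel when the two functionals lie near different orbit points. In the second term of (2), every pair involving a guard is holomorphic in $\xi,\xi'$ and of size $O(R^{2k+1})$. The remaining pair is the one that we subtracted. ∎

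### B. Constructing an Unstable Cluster

**Lemma 7.** *For every $\delta\in(0,1)$, there are constants $B,C$, an integer $n\le C(1+\nu)$, and a probability law $\mathbb Q$ on $\mathbb O^n$ with density at most $(C/\bar h^d)^n$, with the following property. Fix any distinct samples outside $\mathbb O$, and draw the ordered samples inside $\mathbb O$ from $\mathbb Q$. Then $r(\widehat{\mathcal K}_\varepsilon)>1+\eta$ with probability at least $1-\delta/2$.*

*Proof.* Draw the guards and condition on the background. There are three steps.

*Step 1: points without a ridge term.* Draw $V$ uniformly from the balls in (14), and add the $N$ points $a_j+R\tau^2v$ for $v\in V_j$. Choose a basis of the measures on $V_j$, continuously in $V$. It consists of a basis of $\mathcal M_j$ and of measures $\mu_\alpha$ with $\int v^\beta d\mu_\alpha=\mathbf 1_{\alpha=\beta}$ for $|\alpha|,|\beta|\le k$. Complete $(e_a)$ by

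$$\tau^{-2|\alpha|}\sum_v\mu_\alpha(v)\,\sigma_j(\tau^2v),\qquad\tau^{-2k-1}\sum_v\mu(v)\,\sigma_j(\tau^2v)\quad(\mu\in\mathcal M_j).\tag{17}$$

In this basis, $\mathbf G$ and $\mathbf G'$ extend from $\tau>0$ to bounded holomorphic functions on a fixed disc. Indeed, on a tame function, Taylor expansion removes the poles in (17), and the second type vanishes at $\tau=0$. Each term containing $S$ equals $\tau^{4k+2}$ times a bounded holomorphic function. For the terms with $F_j$, this uses (14) and $F_j(\tau^2v)/\tau^2=A_jv+O(R\tau^2)$.

At $\tau=0$, both matrices split into two diagonal blocks. On the vectors of the second type, $\mathbf G(0)$ is a positive multiple of $\langle\cdot,\cdot\rangle_0$. The corresponding block of $\mathbf G(0)^{-1}\mathbf G'(0)$ has spectral radius $r(T_{q-1}\cdots T_0)^{1/q}$.

The vectors of the first type converge in $H^{-s}$ to $\partial^\alpha\sigma_j(0)/\alpha!$. With the $e_a$, they span the background measures and the derivatives of order at most $k$ at the $a_j$. These derivatives carry no ridge term, and $F_*$ acts on the first derivatives through the $A_j$. Every eigenvalue of this cyclic action is therefore a root of $\det(\mathbf G'(0)-\lambda\mathbf G(0))$. Thus $r(0)\ge g(V)$.

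To bound $\mathbf G(0)$ below, use the test function $R^{k+1/2}\theta(\xi)\xi^\alpha$, with $\xi=(y-a_j)/R$. Here $\theta$ is a bump in the unit ball that equals one near zero. This function has bounded $H^s$ norm, vanishes on the background, and extracts the coefficient of $\partial^\alpha\sigma_j(0)/\alpha!$. These coefficients are thus bounded by $C$ times the norm of the whole combination. The triangle inequality then bounds the coefficients of the $e_a$. Hence $\mathbf G(0)\succeq cI$.

Draw $\tau$ as in Lemma 5, with $T$ large. With probability at least $1-\delta/6$, the spectral radius is at least $(1+\eta)e^{3\eta'}$. If $\varepsilon=0$, the construction ends here.

*Step 2: restoring the ridge term.* Change to the basis formed by the $e_a$ and the $\sigma_j(\tau^2v)$. Since $T$ is fixed, we still have $\mathbf G\succeq cI$ and $\|\mathbf G'\|\le C$, with constants independent of $B$.

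Number the new points $1,\dots,N$, and fix an integer $J\ge12N/\delta$. For $i\in\{1,\dots,J\}$, put

$$n_l(i)=i\quad(l<N),\qquad n_N(i)=1+(N-1)(J-i).$$

Their sum does not depend on $i$. Give point $l$ the weight $n_0n_l(i)/m$. This adds $\zeta/n_l(i)$ to its diagonal entry in $\mathbf G$. Call the result $\mathbf G_i$. The expression

$$Q_\lambda(i):=\det(\lambda\mathbf G_i-\mathbf G')\prod_ln_l(i)$$

is a polynomial in $i$ of degree at most $N$. Its coefficient of $i^N$ is $-(N-1)\det(\lambda\mathbf G-\mathbf G')$.

Let $r_*=(1+\eta)e^{2\eta'}$. We claim that, if $B$ is large and Step 1 succeeded, at most $2N$ values of $i$ give spectral radius at most $r_*$.

Otherwise, there is a sequence of instances with $\zeta\to0$ and the same $2N+1$ exceptional values. On $\{|\lambda|>r_*\}$, the coefficients of $Q_\lambda$ define holomorphic maps to $\mathbb{CP}^N$. They omit the hyperplanes given by evaluation at these values, which are in general position by Vandermonde's determinant. By Dufresnoy's theorem, a subsequence converges locally uniformly.

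For $|\lambda|\ge C$, the matrix $(\mathbf G-\mathbf G'/\lambda)^{-1}$ is bounded. If $X$ is its block on the new points, then

$$\frac{Q_\lambda(i)}{\det(\lambda\mathbf G-\mathbf G')}=\det\big(\operatorname{diag}(n_l(i))+\zeta X\big)\longrightarrow\prod_ln_l(i).$$

By the identity theorem, the limit map is constant, and its coefficient of $i^N$ is nonzero. However, by Step 1, that coefficient vanishes in each instance somewhere in the compact annulus $r_*e^{\eta'}\le|\lambda|\le C$. This contradiction proves the claim.

Fix such a $B$, also large enough that the new points are more than $4\ell$ from each other and from all guard and outside samples. Draw $i$ uniformly. The spectral radius exceeds $r_*$, except with conditional probability at most $\delta/6$.

*Step 3: realizing the weights by samples.* For sparse data, list each new point first. Follow it by $n_0n_l(i)-1$ uniform samples within distance $c\sqrt{1-\gamma}$ of it. Sparsification produces exactly the weights of Step 2.

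For full data, replace the point $a_j+R\tau^2v$ by $n_0n_l(i)$ points $a_j+R(\tau^2v+\tau'u)$, with independent $u$ uniform in the unit ball. Use the basis vectors $n_0^{-1/2}\sigma_j(\tau^2v+\tau'u)$. Each carries the additional ridge term $\zeta$, which is bounded below because $\nu\ge c_1$.

There are $O(n_0)$ such vectors, so Lemma 6 bounds both matrices in norm. They extend holomorphically in $\tau'$ to a fixed disc, with the same kind of bound. Within one group, the singular factor is $\tau'^{\,2k+1}|u-u'|^{2k+1}$, and all other arguments of $S$ stay away from zero. The ridge term gives $\mathbf G(0)\succeq cI$. At $\tau'=0$, the nonzero eigenvalues are those of Step 2. Draw $\tau'$ as in Lemma 5, over a long enough range. The spectral radius then exceeds $1+\eta$, except with conditional probability at most $\delta/6$.

In every case, the number $n$ of prescribed samples is deterministic and is $O(n_0)$. Conditionally on $\tau,\tau',i$, their joint density is at most $(C/\bar h^d)^n$. They lie more than $\ell$ from the outside samples, so the interleaving of the two lists has no effect. ∎

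### C. Completing the Proof

Let $Z$ be the likelihood ratio of $\mathbb Q$ against the actual law of the ordered samples in $\mathbb O$. On $\mathbb O^n$, that law has density

$$\binom mn(1-\rho(\mathbb O))^{m-n}\prod_ip(x_i).$$

Use $\binom mn\ge(m/n)^n$ and $m\rho(\mathbb O)\asymp m\bar h^d\asymp1+\nu$. With Lemma 7, they give

$$\mathbb EZ=1,\qquad Z\le e^{C(1+\nu)},\qquad\mathbb E\big[Z\,\mathbf 1\{r(\widehat{\mathcal K}_\varepsilon)\le1+\eta\}\big]\le\delta/2.$$

Taking $\delta=1/2$ proves part (a).

For part (b), choose $M\ge c/R$ orbits through a short subarc at $a_0$, with disjoint sets $\mathbb O_1,\dots,\mathbb O_M$. Let $Z_1,\dots,Z_M$ be their likelihood ratios, and let $\bar Z$ be their mean. For $a\ne a'$, the multinomial formula gives

$$\mathbb E[Z_aZ_{a'}]\le(1-\rho(\mathbb O_a))^{-n}(1-\rho(\mathbb O_{a'}))^{-n}\le1+C(1+\nu)^2/m.$$

Therefore,

$$\begin{aligned}\mathbb P\{r(\widehat{\mathcal K}_\varepsilon)\le1+\eta\}&\le\frac\delta2+\mathbb E|\bar Z-1|\\&\le\frac\delta2+\Big(\frac{e^{C(1+\nu)}}M+\frac{C(1+\nu)^2}m\Big)^{1/2}.\end{aligned}$$

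Since $M\ge c\,(m/(1+\nu))^{1/d}$, this is at most $\delta$ when $1+\nu\le c\log m$ with $c$ small. ∎

## VII. Examples

### A. Hyperbolic Systems and the Duffing Oscillator

Let $F$ be a diffeomorphism onto its image with a hyperbolic chain recurrent set. Suppose that $|F^t(x)-x|\le\varrho$, with $\varrho$ below a fixed small constant. The orbit segment is then a closed pseudo-orbit, and so lies near that set. Anosov's closing lemma [20, Thm. 6.4.15] gives a fixed point of $F^t$ within $C\varrho$ of $x$. By expansivity, these fixed points are $e^{-Ct}$-separated, so there are at most $e^{Ct}$ of them. For larger $\varrho$, (5) is immediate. Thus $\Theta$ is bounded, which completes the proof of Corollary 1.

Consider $\ddot z=-\frac12\dot z+z-z^3$ with time step $0.25$, the system studied in [1]. Take the Matérn-3/2 kernel, so that $s=5/2$, and let

$$\mathbb X=\{\dot z^2/2-z^2/2+z^4/4\le1\}.$$

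Energy decreases strictly away from the three hyperbolic equilibria, so these form the chain recurrent set. The saddle has multiplier $e^{(\sqrt{17}-1)/16}>1.2$. For the sparse estimator of Corollary 1, the probability that $r(\widehat{\mathcal K}_\varepsilon)>1.2$ thus tends to zero exactly when $\varepsilon m^{5/2}\to\infty$. For kernel EDMD on the full sample, it stays bounded away from zero.

### B. Stable Equilibria and Sheared Cycles

For $u\ne0$, let $\Delta_u=\sum_{i=0}^{k+1}(-1)^i\binom{k+1}i\delta_{iu}$. Its support extends to a template set of $\dim\mathcal P_k+1$ points, for which $\mathcal M_j$ is spanned by $\Delta_u$. We have $\|\Delta_u\|_0=c|u|^{k+1/2}$. The cosine of the angle between $\Delta_u$ and $\Delta_{u'}$ is $C^2$ in $(u,u')$ and attains its maximum at $u=u'$. Hence, for vectors $u_j$ and $A_ju_j$ in a compact set not containing zero, with each $|A_ju_j-u_{j+1}|$ small,

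$$g^q\ge\prod_j\Big(\frac{|A_ju_j|}{|u_j|}\Big)^{k+1/2}\big(1-C|A_ju_j-u_{j+1}|^2\big).\tag{18}$$

First consider an equilibrium of a flow whose Jacobian $\mathbf J$ satisfies $u^\top\mathbf Ju>0$ for some $u$. By (18), $g\ge1+c\,\Delta t-C\Delta t^2>1$ for small time steps $\Delta t$. This applies to the globally stable system $\ddot z=-\frac12\dot z-2z$ on a Lyapunov ellipse, which therefore falls under Corollary 1(a).

Next suppose that $A_ju_j=u_{j+1}$ around the orbit, as holds for the tangents to a smooth arc of periodic points. Call the orbit *sheared* if some $u_j$ is not an eigenvector of $A_j^\top A_j$. Perturbing that $u_j$ raises the first factor in (18) to first order, while the loss in the second factor is of second order. Hence $g>1$.

For example, take $\dot r=r(1-r^2)$, $\dot\varphi=r^2$ in polar coordinates on the disc of radius two, with $\Delta t=2\pi/q$. The unit circle consists of periodic points. In tangential and radial coordinates,

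$$A_j=\begin{pmatrix}1&1-e^{-2\Delta t}\\0&e^{-2\Delta t}\end{pmatrix},$$

so these orbits are sheared. By Corollary 1(b), kernel EDMD with a half-integer Matérn kernel is unstable for this system with probability tending to one.

## VIII. Conclusions and Future Directions

We have bounded the regularization needed for stability by a recurrence index of the dynamics. For analytic diffeomorphisms with a periodic orbit of gain above one and half-integer Matérn kernels, the bound is sharp both when the chain recurrent set is hyperbolic and when the orbit lies on an arc of periodic points.

Several questions remain. First, the lower bound uses analyticity and the expansion (2), and for the full sample it does not cover $0<\varepsilon\ll m^{-2s/d}$. Second, we do not know whether a dictionary much coarser than $\bar h$ can stabilize the estimator by itself. Third, the projection weights and Gaussian kernels used in [1] lie outside our analysis, as do noisy transitions and samples from a single trajectory.
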